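# A Short Polynomiality Proof for an Interior-Point Algorithm with Selective Addition of Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Engau and Anjos proposed a predictor-corrector method for linear programming that adds an inequality only when its residual becomes small. Their iteration bound is linear in $1/\epsilon$ and contains an exponential factor. Under their assumptions of a well-centered feasible start and bounded residuals, we give a short, self-contained proof of a stronger bound, which is logarithmic in $1/\epsilon$ and has no exponential factor. One orthogonality relation shows that the dual infeasibility caused by a new inequality decays geometrically, however the additions are nested. The bound holds for every run of the original algorithm that remains well defined, and two conventions on step sizes make every run well defined.

**Key Words:** Linear programming, interior-point algorithms, selective addition of inequalities, polynomial complexity.

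## 1 Introduction

We study the primal-dual pair of linear programs

$$
\begin{aligned}
&\min\ c^Tx &\qquad& \max\ b^Ty+q^Tz\\
&\text{s.t. } Ax=b,\ \ Px\ge q,\ \ x\ge0 && \text{s.t. } A^Ty+P^Tz+s=c,\ \ z\ge0,\ \ s\ge0
\end{aligned}\tag{1}
$$

with $n$ primal variables and $\ell$ inequalities $Px\ge q$, where $A$ has full row rank. If $\ell$ is large and few inequalities matter, it is natural to leave them out until they are needed.

Build-up methods of this kind go back to Dantzig and Ye [1] and to den Hertog, Roos, and Terlaky [2], who analyzed a logarithmic barrier version. Engau and Anjos [3, 4] gave a primal-dual version based on the predictor-corrector method of Mizuno, Todd, and Ye [8]. If it adds $l\ge1$ inequalities and $N=n+l$, their main result [3, Theorems 1 and 4] bounds the number of iterations by

$$
\mathcal O\!\left(\frac{\kappa+\tau+1}{\epsilon}\;l\,N^{3/2}\,e^{\theta/11}\right),\qquad \theta=\mathcal O\big(h/\sqrt N\big).\tag{2}
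$$

Here $\kappa$ and $\tau$ describe the starting point, and $h\le l$ measures the nesting of additions. Their proof uses twelve lemmas, four of them quoted from [5, 8], and treats single and multiple additions separately. They ask whether polynomiality holds without a restriction on $h$. Our comparisons refer to the report [3], the only version whose full text we have examined.

The proof below needs neither the case distinction nor the parameters $h$ and $\theta$, and it quotes no lemma. Its two step-size estimates are elementary forms of those in [8] and in Gondzio and Grothey [5]. Its main device, orthogonality against a reference point, is familiar from infeasible interior-point methods [6, 7, 9]. Our contribution is the choice of reference point: the iterate just before an inequality is added, with the dropped inequalities carried along at multiplier zero.

Section 2 contains the step-size estimates. Section 3 states the algorithm and proves the theorem, and Section 4 concludes.

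### 1.1 Outline of Algorithm and Main Result

The algorithm starts with all inequalities dropped and alternates predictor and corrector steps. When the residual of a dropped inequality falls to $\mu/\tau$, where $\mu$ is the barrier parameter, that inequality is added. This violates one dual equation. The violation is removed by dual feasibility steps, interleaved with corrector steps that may themselves trigger further additions.

We use the assumptions of [3]; the existence of an optimal solution follows from the first. Throughout, $e$ is the vector of ones, $X$ and $S$ are the diagonal matrices of $x$ and $s$, and norms are Euclidean.

**Assumption 1** *We are given $\tau>0$ and a feasible solution $(x^1,y^1,z^1,s^1)$ of (1) with $(x^1,s^1)>0$ and $z^1=0$. For $\mu^1=(x^1)^Ts^1/n$, it satisfies $\|X^1s^1-\mu^1e\|\le\mu^1/4$ and $Px^1-q\ge(\mu^1/\tau)e$.*

**Assumption 2** *Every primal feasible $x$ satisfies $Px-q\le Me$.*

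**Theorem 1** *Let Assumptions 1 and 2 hold, and let $0<\epsilon<1$, $\kappa>0$, and $(x^1)^Ts^1\le(1/\epsilon)^\kappa$. The algorithm of [3], with conventions (C1) and (C2) of Section 3, stops at a feasible solution of (1) with duality gap at most $\epsilon$. If it adds $l$ inequalities and $N=n+l$, it takes*

$$
\mathcal O\Big(1+(\kappa+1)\sqrt N\log(1/\epsilon)+lN^{3/2}+lN\log(1+M\tau/\epsilon)\Big)\tag{3}
$$

*steps, with an absolute implied constant. At most $3(\kappa+1)\sqrt N\log(1/\epsilon)+4l+1$ of them are predictor steps.*

In [3], $M$ is treated as a constant. Since $\log(1+a)\le a$, the bound (3) then implies (2), even with the factor $e^{\theta/11}$ deleted. Proposition 3.4 gives the same bound without the conventions, for every run on which the original rules remain defined.

### 1.2 An Example

For the problem $\min\{x: x\ge1,\ x\ge0\}$ of [3], the inequality is added at $x=2$ with $\mu=\tau=2$. Its slack $r=x-1$ receives the dual slack $t=2$, and the new dual equation $t=z$ is violated by $w=t-z=2$.

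We may regard $w$ as a temporary price on $r$. The centered points for the objective $x+wr$ satisfy $2/x+2/r=1+w$. As $w$ falls from $2$ to $0$, we have $x\ge2$ and hence $wr\le2=\mu$. So the total charge $wr$ stays on the scale of the duality gap. Lemma 3.2 proves this in general, and it is what allows each feasibility step to remove a fixed fraction of $w$.

## 2 Preliminaries

In this section $A$ is the constraint matrix, of full row rank, of a standard-form problem with $d$ variables. For $(x,s)>0$, let $\mu=x^Ts/d$ and $D=XS^{-1}$, and define

$$\mathcal N(\eta)=\{(x,s)>0:\ \|Xs-\mu e\|\le\eta\mu\}.$$

In $\mathcal N(\eta)$, every product $x_js_j$ lies between $(1-\eta)\mu$ and $(1+\eta)\mu$. All directions solve a system

$$A\Delta x=0,\qquad A^T\Delta y+\Delta s=\xi,\qquad S\Delta x+X\Delta s=g.\tag{4}$$

We write $x(\alpha)$, $s(\alpha)$, and $\mu(\alpha)$ for the values after a step of size $\alpha\in[0,1]$.

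### 2.1 Predictor and Corrector Steps

A step with *target* $\nu\ge0$ uses $\xi=0$ and $g=\nu e-Xs$, and moves all variables.

**Lemma 2.1** *Let $(x,s)\in\mathcal N(1/2)$ and $\beta=\nu/\mu$. Then $\mu(\alpha)=(1-\alpha)\mu+\alpha\nu$, and the following hold.*

(a) *If $\beta=0$ and $(x,s)\in\mathcal N(1/4)$, the step stays in $\mathcal N(1/2)$ for $\alpha\le1/(3\sqrt d)$.*

(b) *If $|1-\beta|\le1/10$, it stays in $\mathcal N(1/2)$ for $\alpha\le1/d$. If also $d(1-\beta)^2\le1/5$, it stays there for all $\alpha\le1$.*

(c) *If $\beta=1$, the full step ends in $\mathcal N(1/4)$.*

**Proof.** We have $X(\alpha)s(\alpha)=(1-\alpha)Xs+\alpha\nu e+\alpha^2\Delta X\Delta s$ and $\Delta x^T\Delta s=0$, which gives $\mu(\alpha)$. The vectors $D^{-1/2}\Delta x$ and $D^{1/2}\Delta s$ are orthogonal with sum $(XS)^{-1/2}g$. Hence

$$\|\Delta X\Delta s\|\le\|D^{-1/2}\Delta x\|\,\|D^{1/2}\Delta s\|\le\tfrac12\|(XS)^{-1/2}g\|^2\le\|g\|^2/\mu .$$

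Also $\|g\|^2=\|Xs-\mu e\|^2+d(\nu-\mu)^2$. For a start in $\mathcal N(\eta)$ with $\eta\le1/2$, we obtain

$$\|X(\alpha)s(\alpha)-\mu(\alpha)e\|\le\Big[(1-\alpha)\eta+\alpha^2\big(\eta^2+d(1-\beta)^2\big)\Big]\mu.\tag{5}$$

As long as the right side is at most $\mu(\alpha)/2$ and $\mu(\alpha)>0$, no product vanishes, so the point stays positive and lies in $\mathcal N(1/2)$.

For (a), take $\eta=1/4$ and note that $\alpha^2(d+1/16)\le17/144<(1-\alpha)/4$. For (b), take $\eta=1/2$. It suffices that $\alpha\big(1/4+d(1-\beta)^2\big)\le\beta/2$, which holds in both cases because $\beta/2\ge1/4+1/5$. For (c), set $\alpha=\beta=1$ in (5). □

### 2.2 The Feasibility Step

A *feasibility step* for coordinate $i$ and infeasibility $w>0$ uses $\xi=-we_i$ and $g=0$, where $e_i$ is the $i$th unit vector. It moves only $(y,s)$. Its size is the largest $\alpha\le1$ such that, along the whole step,

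$$(x,s(\alpha))\in\mathcal N(1/2)\qquad\text{and}\qquad|\mu(\alpha)-\mu|\le\frac{\mu}{11\sqrt d}.\tag{6}$$

**Lemma 2.2** *If $(x,s)\in\mathcal N(1/4)$, the feasibility step has size at least $\min\{1,\ \mu/(15\,wx_i)\}$.*

**Proof.** By (4), $\Delta x=-D\Delta s$ is orthogonal to $\Delta s+we_i$. The Cauchy–Schwarz inequality then gives $\|D^{1/2}\Delta s\|\le w\|D^{1/2}e_i\|=wx_i/\sqrt{x_is_i}$. Therefore

$$\|X\Delta s\|=\|(XS)^{1/2}D^{1/2}\Delta s\|\le\sqrt{5/3}\;wx_i\le\tfrac{15}{11}\,wx_i .$$

For $\alpha\le\mu/(15wx_i)$, the vector $Xs$ thus moves by at most $\mu/11$. Its mean moves by at most $\mu/(11\sqrt d)$, and its distance from $\mu(\alpha)e$ is at most $\mu/4+\mu/11<5\mu/11\le\mu(\alpha)/2$. □

## 3 The Algorithm and Its Analysis

We give every inequality a slack variable from the start. From now on, $(A,b,c)$ denotes the resulting standard form of (1), whose variables $x_{n+1},\dots,x_{n+\ell}$ are the residuals of the inequalities.

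The algorithm maintains an index set $J$, initially $\{1,\dots,n\}$. An index $j\notin J$ is *dropped*. The current *instance* omits the column and the inequality row of every dropped index, and has $d=|J|$ variables. Directions, neighborhoods, and $\mu$ always refer to this instance.

For a dropped index $j$, we keep $x_j$ equal to the current residual, and we keep $s_j$ and the multiplier of its row at zero. Every iterate then satisfies, in the full space,

$$Ax=b,\qquad A^Ty+s=c+u,\qquad x^Ts=d\mu,\tag{7}$$

where $u$ is the dual infeasibility, initially zero. The *threshold condition* is

$$x_j\ge\mu/\tau\quad\text{for all dropped } j.\tag{8}$$

The variables $\nu$ and $i$ below are local to each call.

**Algorithm 1** *Start from the point of Assumption 1. While $x^Ts>\epsilon$, perform* `Move(0)` *and then* `Correct(μ)`.

- `Move(ν)`: Take the longest step with target $\nu$ and size $\alpha\le1$ along which the iterate stays in $\mathcal N(1/2)$ and satisfies (8). If $\nu=0$, also require $x^Ts\ge\epsilon$. If (8) fails at the outset, take $\alpha=0$. The step is *blocked* if $\alpha<1$ was determined by (8). In that case, call `Augment`.
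- `Correct(ν)`: Repeat `Move(ν)` until it takes a full step.
- `Augment`: Set $\nu=\mu$ and choose a dropped $i$ with $x_i\le\nu/\tau$. Add $i$ to $J$ and set $s_i=u_i=\nu/x_i$. Repeat the following until $u_i=0$:
  1. Perform `Correct(ν)`.
  2. Take a feasibility step for $i$ and $w=u_i$. This multiplies $u_i$ by $1-\alpha$.
  3. Perform `Correct(ν)`.

Steps with target $0$ are *predictor steps*, and those inside `Correct` are *corrector steps*.

This restates Algorithms 2 and 3 of [3]. We read Step 4.5 of their Algorithm 3, like their other augmentation steps, as acting on the point just reached. We have also adopted two conventions.

**(C1)** A feasibility step can raise $\mu$, so (8) may fail when the next step begins. The rule in [3] then defines no step size. We take $\alpha=0$ and add the inequality at its actual residual. Whenever the original rule applies, $x_i=\nu/\tau$ and $s_i=\tau$, as in [3].

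**(C2)** We require corrector steps to stay in $\mathcal N(1/2)$. In [3] this is asserted to be automatic, but the argument needs $|1-\beta|=\mathcal O(1/\sqrt d)$, and nested calls increase $d$ without changing $\beta$. The requirement changes nothing on a run for which the assertion is true. We will see that it is never active if $l\le19n$.

### 3.1 Proof of Theorem 1

Let $l\le\ell$ be the number of calls to `Augment` in the whole run, which we do not yet know to be finite in length. Then $d\le N=n+l$ throughout. We first record what the algorithm preserves.

**Lemma 3.1** *Every step is well defined, and the following hold.*

(a) *A call to* `Augment` *returns with the values of $\mu$ and $u$ that it found.*

(b) *If* `Correct(ν)` *is entered in dimension $d_0$, each of its own steps starts with $|\mu-\nu|\le\nu/(11\sqrt{d_0})$.*

(c) *Every predictor or feasibility step starts at a point of $\mathcal N(1/4)$ that satisfies (8). A feasibility step starts with $\mu=\nu$.*

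(d) *Every iterate lies in $\mathcal N(1/2)$ and has $x_j\ge\mu/(2\tau)$ for all dropped $j$. In particular, $x,s\ge0$ and $u_i\le2\tau$.*

**Proof.** We use induction along the run.

(a) The call ends with a full step with target $\nu$. A coordinate $u_j$ is changed only by the call that adds $j$, and it is zero before and after that call.

(b) On entry, either $\mu=\nu$, or a feasibility step has just been taken from $\mu=\nu$ and (6) applies. Afterwards, each step moves $\mu$ toward $\nu$, and nested calls leave it unchanged by (a).

(c) Except for the first step of the run, such a step directly follows a `Correct(ν)` that was entered with $\mu=\nu$. The last step of that procedure is full and has $\beta=1$, so Lemma 2.1(c) applies.

(d) The step rules preserve $\mathcal N(1/2)$. So does an addition, which appends a product equal to $\mu$. Hence every direction and step size is defined. A predictor or corrector step of positive size ends with (8). A zero step or an addition changes neither $x$ nor $\mu$. A feasibility step starts with (8), fixes $x$, and multiplies $\mu$ by at most $12/11$. □

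The next lemma is the key to the proof.

**Lemma 3.2** *At the start of each feasibility step of a call that added $i$, we have $u_ix_i\le2N\nu$.*

**Proof.** Let $w=u_i$, and let primes denote the iterate just before $i$ was added. All nested calls have returned, so $u=u'+we_i$ by Lemma 3.1(a). By (7), $x-x'$ lies in the null space of $A$, and $s-s'-we_i$ lies in the range of $A^T$. These two vectors are therefore orthogonal, which gives

$$wx_i=wx_i'+x^Ts+(x')^Ts'-x^Ts'-(x')^Ts\le\nu+N\nu+(N-1)\nu .$$

Here we used $w\le\nu/x_i'$ and the nonnegativity of $x,x',s,s'$. □

**Lemma 3.3** *Every call to* `Augment` *has $\nu\ge(\epsilon/N)\,e^{-\sqrt N/5}$.*

**Proof.** An outermost call has $\nu\ge\epsilon/N$, because predictor steps keep $x^Ts\ge\epsilon$. Inside a call of depth $k$, the dimension exceeds $k$. By Lemma 3.1(b), passing from depth $k$ to depth $k+1$ multiplies $\nu$ by at least $1-1/(11\sqrt k)\ge e^{-1/(10\sqrt k)}$. Finally, $\sum_{k\le N}k^{-1/2}\le2\sqrt N$. □

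**Proof of Theorem 1.** We count the three kinds of steps.

*Feasibility steps.* By Lemmas 2.2, 3.1(c), and 3.2, each has size at least $1/(30N)$. It is full once $u_i\le\nu/(15M)$, because $x_i\le M$. Since $u_i$ starts at no more than $2\tau$, one call takes at most

$$2+30N\log(30M\tau/\nu)=\mathcal O\big(N^{3/2}+N\log(1+M\tau/\epsilon)\big)\tag{9}$$

feasibility steps, where we used Lemma 3.3. There are $l$ calls.

*Predictor steps.* Consider a pass through the main loop that adds no inequality and is not the last. Its predictor step is neither blocked nor stopped by $x^Ts=\epsilon$. By Lemma 2.1(a), the pass multiplies $\mu$ by at most $1-1/(3\sqrt N)$. No pass increases $\mu$.

After $K$ such passes the loop continues, so $\epsilon<N\mu^1e^{-K/(3\sqrt N)}$. Using $\mu^1\le\epsilon^{-\kappa}/n$ and $\log a\le(a-1)/\sqrt a$ for $a=N/n\ge1$, we obtain

$$K\le3\sqrt N\big((\kappa+1)\log(1/\epsilon)+\log(N/n)\big)\le3(\kappa+1)\sqrt N\log(1/\epsilon)+3l .$$

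There are at most $l+1$ other passes.

*Corrector steps.* At most $l$ are blocked. A full step ends its `Correct`, so there is at most one per predictor step and two per feasibility step. Call the remaining steps, which are stopped by (C2), *short*.

Lemma 3.1(b) gives $|1-\beta|\le1/(10\sqrt{d_0})$, so by Lemma 2.1(b) a short step requires $d>20d_0$. Short steps thus occur only in an invocation of `Correct` that has itself called `Augment`, and there are at most $l$ of these. Each short step has size at least $1/N$, so it multiplies $|\mu-\nu|$ by at most $1-1/N$. After $\lceil N\log N\rceil$ of them we have $|1-\beta|\le1/(10N)$, and Lemma 2.1(b) excludes any more in that invocation. Hence there are $\mathcal O(lN^{3/2})$ short steps in all.

Adding the counts gives (3), so the algorithm stops. At that moment no call is in progress, and hence $u=0$. By (7) and Lemma 3.1(d), the iterate is primal and dual feasible for the full problem, with duality gap $x^Ts\le\epsilon$. □

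### 3.2 The Original Step Rules and Discussion

Without (C1) and (C2), the step rules of [3] presuppose three things: the iterates are positive, (8) holds at the start of each corrector step, and each predictor or feasibility step starts in $\mathcal N(1/2)$. We call a run *defined* if these conditions hold throughout. We do not claim that every run is defined, but the conventions serve only to guarantee that the algorithm can continue.

**Proposition 3.4** *Under the hypotheses of Theorem 1, every defined run without* (C1) *and* (C2) *stops at a feasible solution with gap at most $\epsilon$ within the bound (3).*

**Proof.** There are now no short steps. The rest of the count used centrality only to bound the sizes of predictor and feasibility steps, which requires a start in $\mathcal N(1/4)$.

Take two consecutive steps of these two kinds between which no call begins or returns. They are separated by one or two full corrector steps in a fixed dimension. By Lemma 2.1(b) and (c), these lead from $\mathcal N(1/2)$ into $\mathcal N(1/4)$. So at most $2l$ predictor or feasibility steps start outside $\mathcal N(1/4)$. Such a predictor step does not increase $\mu$, and such a feasibility step does not increase $u_i$. The count therefore grows by only $\mathcal O(l)$. □

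The proof also shows where the exponential factor in (2) comes from. Using only $x_i\le M$, as in [3], Lemma 2.2 says that a feasibility step removes a fixed *amount* of infeasibility. This gives $\mathcal O(M\tau/\nu)$ steps per call, and nesting may make $1/\nu$ exponentially large. Lemma 3.2 says that each step removes a fixed *fraction*. Only $\log(1/\nu)$ then matters, and the crude estimate of Lemma 3.3 suffices.

## 4 Concluding Remarks

Under Assumptions 1 and 2, and with conventions (C1) and (C2), the method of Engau and Anjos takes a number of steps that is polynomial in $n+l$, $\kappa$, $\log(1/\epsilon)$, and $\log(1+M\tau)$. No restriction on the number or nesting of additions is needed. This answers the question at the end of [3, Section 3.2], which allowed changes to the algorithm or to its analysis.

We have not tried to optimize the bound. Lemma 3.2 discards two nonnegative terms, and keeping them may reduce the factor $N$ in (9) when few inequalities are added.
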